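# The Exact Average-Case Convergence Law of the Parallel Splitting Augmented Lagrangian Method and ADMM for ℓ₁ Minimization

Claude

*Autonomous unpublished manuscript*

Splitting versions of the augmented Lagrangian method eventually converge linearly on ℓ₁ minimization problems, yet their error curves often flatten long before that. We determine what happens in between for the parallel splitting method (PSALM) and the classical ADMM, with fixed parameters and zero initial point. The measurements are Gaussian, and the dimensions grow proportionally, strictly inside the Donoho–Tanner recovery region. The $n$ signal entries are independent, and the nonzero ones have an even, bounded density of finite variance that is continuous and positive at zero. For $1\ll k\ll n$, the mean squared error after $k$ iterations is asymptotic to a multiple of $k^{-3}$. The multiple is explicit up to a factor in $[1,4]$, which is determined by the limiting multiplier. The number of iterations needed for an accuracy that is $o(1/n)$ but not exponentially small, divided by $n$, converges to an explicit Fréchet law. For PSALM, the lower bound of order $k^{-3}$ holds with any convex first block, including the nuclear norm.

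## 1. Introduction

Compressive sensing [2], error correction [3], and video background extraction [4] all lead to the two-block separable convex program

$$\min\{\theta(l)+\|s\|_1 \mid l+s=d,\ \ l,s\in\mathbb R^n\},\tag{1}$$

where $\theta$ is closed, proper, and convex. In background extraction, $\theta$ is a multiple of the nuclear norm. When the background is known to lie in a subspace $\mathcal V$, the function $\theta$ is the indicator of $\mathcal V$, and (1) becomes

$$\min\{\|s\|_1\mid l+s=d,\ \ l\in\mathcal V\}.\tag{2}$$

For $\mathcal V=\ker A$, this is basis pursuit with the constraint $As=Ad$. The augmented Lagrangian of (1) with penalty $\beta>0$ is

$$\mathcal L_\beta(l,s,\lambda)=\theta(l)+\|s\|_1-\langle\lambda,l+s-d\rangle+\tfrac\beta2\|l+s-d\|^2 .$$

The alternating direction method of multipliers (ADMM) minimizes it over the two blocks in turn. The PSALM studied by Liu, Duan, and Wang [1] treats them in parallel, with a proximal parameter $\nu$ and a dual step size $\alpha$.

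The simulation in [1] uses a sparse component with Gaussian nonzero entries. Its error falls quickly for about 80 iterations and then hardly moves [1, Figure 2]. That paper also asks how $\alpha$ and $\nu$ should be chosen. These observations raise the question of how fast such methods really are on random data, and which parameters govern their speed.

Worst-case theory gives an $O(1/k)$ bound on the squared step length [1, 5]. Boley [7] and Demanet and Zhang [8] have proved eventual linear convergence for linear programs and for basis pursuit. For the related primal-dual hybrid gradient method, Lu and Yang [9] have bounded the time before the linear phase by a measure of near degeneracy. Xiong [10] has obtained polynomial upper bounds for its restarted version on random linear programs.

Stagnation caused by small entries is familiar from Bregman iterations and inverse scale space flows [11–13], and we borrow that mechanism. Hayakawa [14] has proposed high-dimensional predictions for ADMM at a fixed iteration number. Precise halting times are known for gradient methods on random quadratics [15] and for eigenvalue algorithms [16]. We know of no earlier sharp average-case rate or halting-time law for a splitting method on (2).

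In this paper, we obtain both throughout the interior of the recovery region. Let $\delta$ be the sampling ratio, $\rho$ the fraction of nonzero entries of the signal $s^*$, and $h$ their density. Set

$$\gamma=\frac{\delta-\rho}{1-\rho},\qquad \chi=\frac{\delta-2\rho\delta+\rho^2}{(1-\rho)(\delta-\rho)}.\tag{3}$$

For the parameters of Assumption 1 and the random model of Assumption 3, we prove that

$$\frac{\|s^k-s^*\|^2}{n}\sim\frac{2\chi\rho h(0)(1+3q_n)}{3(\alpha\beta\gamma k)^3}\qquad(1\ll k\ll n)$$

in probability. Here $q_n\in[0,1]$ is the mean square of the limiting multiplier off the support of $s^*$. For accuracies that are $o(1/n)$ but not exponentially small, the iteration count $\mathcal N$ satisfies

$$\mathbb P(\mathcal N\le tn)\to\exp\Big(-\frac{2\rho h(0)}{\alpha\beta\gamma t}\Big).$$

Thus the final linear phase starts only after order $n$ iterations, at a time that remains random in the limit. These laws concern fixed parameters, and they do not apply to restarted methods [17] or increasing penalties [18, 19]. For the nuclear norm model of [1], we prove only the lower bound of order $k^{-3}$.

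Section 2 states the algorithms and proves a deterministic, dimension-free upper bound. Section 3 treats random problems and derives the two laws. Section 4 concludes.

## 2. Algorithm and Convergence Results

Write $w=(l,s,\lambda)$ and $r^k=l^k+s^k-d$. The norm $\|\cdot\|$ is Euclidean, and $x_I$ is the vector $x$ with its entries outside $I$ set to zero.

**Algorithm 1** (PSALM).

$$\begin{cases}
l^{k+1}=\arg\min_l\{\mathcal L_\beta(l,s^k,\lambda^k)+\frac{\nu\beta}2\|l-l^k\|^2\},\\
s^{k+1}=\arg\min_s\{\mathcal L_\beta(l^k,s,\lambda^k)+\frac{\nu\beta}2\|s-s^k\|^2\},\\
\lambda^{k+1}=\lambda^k-\alpha\beta r^{k+1}.
\end{cases}$$

**Algorithm 2** (ADMM).

$$\begin{cases}
l^{k+1}=\arg\min_l\mathcal L_\beta(l,s^k,\lambda^k),\\
s^{k+1}=\arg\min_s\mathcal L_\beta(l^{k+1},s,\lambda^k),\\
\lambda^{k+1}=\lambda^k-\beta r^{k+1}.
\end{cases}$$

**Assumption 1.** Throughout the paper, $w^0=0$ and the parameters do not depend on $k$ or $n$. In Algorithm 1, $0<\alpha<2\min\{1,\nu\}$. For Algorithm 2, we put $\alpha=1$.

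This parameter range is due to He, Ma, and Yuan [6]. It contains the range $\alpha<2\nu/(1+\nu)$ of [1].

**Example 1.** Apply Algorithm 2 to (2) with $\mathcal V=\{0\}$ and $d=s^*$. Then $\lambda^k=\operatorname{clip}(k\beta s^*)$, where clip is the projection onto $[-1,1]^n$. The entry $s_i^k$ stays zero while $k\beta|s^*_i|\le1$. If about $n/k$ nonzero entries have size of order $1/k$, the squared error is of order $n/k^3$. The difficulty is to control the coupling created by a subspace of proportional dimension.

Multiplying $l,s,d$ by $\beta$ and replacing $\theta$ by $\beta\theta(\cdot/\beta)$ reduces both algorithms to $\beta=1$. We use this normalization in all lemmas and proofs. The letters $c,C$ denote positive constants independent of $n$ and $k$.

For $k\ge1$, the optimality conditions give $p^k\in\partial\theta(l^k)$ and $y^k\in\partial\|s^k\|_1$. For Algorithm 1,

$$\begin{aligned}p^k&=\lambda^{k-1}-r^{k-1}-(1+\nu)(l^k-l^{k-1}),\\ y^k&=\lambda^{k-1}-r^{k-1}-(1+\nu)(s^k-s^{k-1}).\end{aligned}$$

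For Algorithm 2, $p^k=\lambda^k+s^k-s^{k-1}$ and $y^k=\lambda^k$. In problem (2), let $Q$ and $P$ be the orthogonal projections onto $\mathcal V$ and $\mathcal V^\perp$.

**Lemma 1.** *Consider Algorithm 1 on (1), or Algorithm 2 on (2). There is a quadratic form $\mathcal E$ with $c\|w\|^2\le\mathcal E(w)\le C\|w\|^2$ such that the difference $w$ of any two points and the difference $w^+$ of their successors satisfy*

$$\mathcal E(w^+)+c\|w^+-w\|^2\le\mathcal E(w).\tag{4}$$

*In problem (2), $\mathcal E(0,0,\lambda)=\|\lambda\|^2$ for $\lambda\in\mathcal V^\perp$. Moreover, two runs with data $d$ and $\tilde d$ satisfy*

$$\|y^k-\tilde y^k\|\le Ck\|d-\tilde d\|.\tag{5}$$

*Proof.* In proving (4), all variables denote differences, and $r=l+s$, $z=l-s$. For Algorithm 1, monotonicity of the two subdifferentials gives

$$0\le2\langle\lambda-r,r^+\rangle-(1+\nu)\langle r^+-r,r^+\rangle-(1+\nu)\langle z^+-z,z^+\rangle .$$

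Use $2\alpha\langle\lambda,r^+\rangle=\|\lambda\|^2-\|\lambda^+\|^2+\alpha^2\|r^+\|^2$ and $2|\langle r,r^+\rangle|\le\|r\|^2+\|r^+\|^2$. With

$$\mathcal E(w)=\|\lambda\|^2+\tfrac\alpha2(1+\nu-\alpha)\|r\|^2+\tfrac\alpha2(1+\nu)\|z\|^2,$$

we get

$$\mathcal E(w)-\mathcal E(w^+)\ge\tfrac\alpha2(2\min\{1,\nu\}-\alpha)(\|r\|^2+\|r^+\|^2)+\tfrac\alpha2(1+\nu)\|z^+-z\|^2 .$$

Since $\lambda^+-\lambda=-\alpha r^+$, this implies (4).

For Algorithm 2, we have $s^++\lambda^+=Qs+P\lambda$ and $\langle s^+,\lambda^+\rangle\ge0$. Put $D=\|Ps\|^2+\|Q\lambda\|^2$. Then $\|s^+\|^2+\|\lambda^+\|^2\le\|s\|^2+\|\lambda\|^2-D$. Also $Q(s^+-s)=-Q\lambda^+$ and $P(\lambda^+-\lambda)=-Ps^+$. Hence $\|s^+-s\|^2$ and $\|\lambda^+-\lambda\|^2=\|r^+\|^2$ are each at most $2(D+D^+)$. The form

$$\mathcal E(w)=\|s\|^2+\|\lambda\|^2-\tfrac12D+\tfrac18\|r\|^2$$

therefore decreases by at least $\frac14(D+D^+)+\frac18\|r\|^2$, which implies (4).

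Finally, one step is nonexpansive in the norm $\mathcal E^{1/2}$. It is $C$-Lipschitz in $d$, because proximal maps are nonexpansive. Thus $\|w^k-\tilde w^k\|\le Ck\|d-\tilde d\|$, and (5) follows. □

We now consider problem (2) and a vector $s^*$ with $l^*=d-s^*\in\mathcal V$. Let $S$ be its support, $\sigma=\operatorname{sign}(s^*)$, and $\mathcal C=\partial\|s^*\|_1$. The support function of $\mathcal C$ is $\varphi(x)=\langle\sigma,x\rangle+\|x_{S^c}\|_1$. Set

$$e^k=s^k-s^*,\quad u^k=w^k-w^{k-1},\quad g_k=\|u^k\|,\quad E_k=\mathcal E(u^k),$$

$$\Gamma_k=\|s^*\|_1-\langle y^k,s^*\rangle=\sum_{i\in S}|s_i^*|\,|\sigma_i-y_i^k|.$$

Applying (4) to consecutive iterates gives

$$E_{k+1}+c\|u^{k+1}-u^k\|^2\le E_k,\qquad g_j\le Cg_k\quad(j\ge k).\tag{6}$$

The formulas for $p^k$ and $y^k$, together with $Qp^k=0$ and $Pr^k=Pe^k$, give

$$\|r^k\|+\|Q\lambda^k\|+\|y^k-P\lambda^k\|\le Cg_k,\qquad P(\lambda^k-\lambda^{k-1})=-\alpha Pe^k.\tag{7}$$

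Consequently, for $k\ge K\ge1$,

$$\Big\|y^k-y^K+\alpha P\sum_{K<j\le k}e^j\Big\|\le Cg_K,\qquad\|y^{k+1}-y^k\|\le Cg_k.\tag{8}$$

We also use the elementary implication

$$i\in S,\quad y_i^k\ne\sigma_i\quad\Longrightarrow\quad|e_i^k|\ge|s_i^*|.\tag{9}$$

**Assumption 2.** For some $M\ge1$:

(a) $\varphi(x)\ge\sqrt n\,\|x\|/M$ for all $x\in\mathcal V$;

(b) the set $J(\tau)=\{i:0<|s_i^*|\le\tau\}$ has at most $Mn\tau$ elements, for every $\tau>0$;

(c) $\|d\|+\|s^*\|\le M\sqrt n$.

Condition (a) is a sharpness condition (compare [17]), and it makes $s^*$ the unique solution. Constants may now depend on $M$. The next proof uses the convex combination argument of Robinson [22].

**Lemma 2.** *Under Assumption 2, there is $y^\circ\in\mathcal C\cap\mathcal V^\perp$ with $|y_i^\circ|\le M/(M+1)$ for $i\notin S$. For all $k\ge1$, we have $g_k\le C\sqrt n$ and*

$$\|e^k\|\le Cg_k,\qquad\|(\sigma-y^k)_S\|_1\le C\sqrt{n\Gamma_k},\qquad\Gamma_k\le Cn^{1/3}g_k^{4/3}.\tag{10}$$

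*Proof.* By (a), $Q\mathcal C$ contains the ball of radius $\sqrt n/M$ in $\mathcal V$. Given $y\in\mathcal C$ with $Qy\ne0$, choose $y'\in\mathcal C$ with $Qy'=-(\sqrt n/M)Qy/\|Qy\|$. Put

$$\hat y=(1-t)y+ty',\qquad t=\frac{\|Qy\|}{\|Qy\|+\sqrt n/M}.$$

If $Qy=0$, put $\hat y=y$. In both cases,

$$\hat y\in\mathcal C\cap\mathcal V^\perp,\qquad\|\hat y-y\|\le2M\|Qy\|.\tag{11}$$

The choice $y=\sigma$ gives $y^\circ$. Since $w^*=(l^*,s^*,y^\circ)$ is a fixed point, (4) and (c) give $\|w^k-w^*\|\le C\sqrt n$. In particular $g_k\le C\sqrt n$.

By convexity and (7),

$$\varphi(e^k)\le\|s^k\|_1-\|s^*\|_1\le\langle y^k,Pe^k\rangle+\langle Qy^k,e^k\rangle\le C\sqrt n\,g_k .$$

Also $\varphi(Qe^k)\le\varphi(e^k)+\sqrt n\|Pe^k\|$. Now (a) gives the first bound in (10).

By (b), $\|(\sigma-y^k)_S\|_1\le2Mn\tau+\Gamma_k/\tau$ for every $\tau>0$. Optimizing over $\tau$ gives the second bound. Since the entries are at most 2 in modulus, it follows that $\|(\sigma-y^k)_S\|\le C(n\Gamma_k)^{1/4}$.

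Apply (11) to $y=\sigma+y^k_{S^c}$. Since $\langle y^k-\hat y,s^k\rangle\ge0$,

$$\Gamma_k\le\langle y^k-\hat y,e^k\rangle\le C\big((n\Gamma_k)^{1/4}+g_k\big)g_k .$$

Together with $g_k\le C\sqrt n$, this gives the third bound. □

**Lemma 3.** *Let Assumption 2 hold. For integers $k,W\ge1$, put*

$$\zeta_k=\sum_{j=k}^{k+W-1}\|u^{j+1}-u^j\|,\qquad\xi_k=\frac{g_k}W+\zeta_k.$$

*With constants independent of $W$,*

$$\|u^k-(0,0,-\alpha Pe^k)\|+\Big\|\frac{y^{k+W}-y^k}W+\alpha Pe^k\Big\|\le C\xi_k,\tag{12}$$

$$\big|E_k-\alpha^2\|Pe^k\|^2\big|+\Big|E_k-\alpha\frac{\Gamma_k-\Gamma_{k+W}}W\Big|\le Cg_k\xi_k,\tag{13}$$

$$\zeta_k^2\le CW(E_k-E_{k+W}),\qquad\sum_{j\ge k}\zeta_j^2\le CW^2g_k^2,\qquad|\Gamma_{k+1}-\Gamma_k|\le Cg_k^2.\tag{14}$$

*Proof.* We have $\|w^{k+W}-w^k-Wu^k\|\le W\zeta_k$. Let $\Pi(l,s,\lambda)=(0,0,P\lambda)$, so that $\Pi u^k=(0,0,-\alpha Pe^k)$. By (6), (7), and (10), both $\|(\mathrm{Id}-\Pi)(w^j-w^*)\|$ and $\|y^j-P\lambda^j\|$ are at most $Cg_k$ for $j\ge k$. Applying $\mathrm{Id}-\Pi$ and $\Pi$ to $w^{k+W}-w^k-Wu^k$ proves (12). The first estimate in (13) follows because $\mathcal E(\Pi u^k)=\alpha^2\|Pe^k\|^2$.

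The inequalities $\langle y^j-y^k,s^k\rangle\le0\le\langle y^j-y^k,s^j\rangle$ give

$$-\langle y^j-y^k,e^j\rangle\le\Gamma_k-\Gamma_j\le-\langle y^j-y^k,e^k\rangle .$$

Take $j=k+W$, and use (12) and $\alpha\|Pe^j-Pe^k\|\le\zeta_k$. After division by $W$, both outer terms equal $\alpha\|Pe^k\|^2+O(g_k\xi_k)$. This completes (13).

Taking $j=k+1$ and using (8) gives the last estimate in (14). The other two follow from (6) and the Cauchy–Schwarz inequality. □

**Theorem 1** (dimension-free nonergodic rate). *Under Assumptions 1 and 2, both algorithms on (2) satisfy*

$$\|s^k-s^*\|^2+g_k^2\le\frac{Cn}{k^3}\qquad(k\ge1),$$

*where $C$ depends only on $\alpha,\beta,\nu,M$. The sequences $\lambda^k$ and $y^k$ have a common limit $y^\infty\in\mathcal C\cap\mathcal V^\perp$, and*

$$\|y^k-y^\infty\|\le C\sqrt{n/k},\qquad\|(y^k-\sigma)_S\|_1\le Cn/k.$$

*If $g_K\le c\min_{i\in S}|s_i^*|$, then $\|e^k\|\le C(1-c)^{k-K}g_K$ for all $k\ge K$.*

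*Proof.* Choose $W$ to be a large constant. Since $E_k\ge cg_k^2$, (13) gives

$$cg_k^2\le\alpha(\Gamma_k-\Gamma_{k+W})/W+C\zeta_k^2.$$

Summing and using $\Gamma_k\ge0$ and (14), we obtain

$$\sum_{k\ge K}g_k^2\le C\Big(\max_{K\le k<K+W}\Gamma_k+g_K^2\Big).\tag{15}$$

Let $R_K=n^{-1}\sum_{k\ge K}g_k^2$. By (6) and Lemma 2, $R_1\le C$ and $R_K\le C(R_K-R_{K+1})^{2/3}$. Unless the sequence has reached zero, it follows that

$$R_{K+1}^{-1/2}-R_K^{-1/2}\ge\frac{R_K-R_{K+1}}{2R_K^{3/2}}\ge c .$$

Thus $R_K\le C/K^2$, and (6) gives $kg_k^2\le CnR_{\lceil k/2\rceil}\le Cn/k^2$. In particular, $\sum_{j\ge k}g_j\le C\sqrt{n/k}$. The assertions about $e^k$, $\lambda^k$, and $y^k$ now follow from (7), (8), and (10).

Under the last hypothesis, (6), (9), and (10) give $\Gamma_k=0$ for all $k\ge K$. Then (15) reads $R_k\le C(R_k-R_{k+1})$, which gives the linear rate. □

## 3. Results for Random Problems

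For a standard normal variable $G$, let

$$\psi(\rho)=\min_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|G|-t)_+^2\big\}.$$

The curve $\delta=\psi(\rho)$ is the Donoho–Tanner threshold for exact recovery [20, 21]. Note that $\psi(\rho)>\rho$ for $0<\rho<1$.

**Assumption 3.**

(a) The entries of $s^*$ are independent. Each is zero with probability $1-\rho\in(0,1)$ and otherwise has density $h$. The density is even and bounded, has finite variance, and is continuous and positive at zero.

(b) $\mathcal V$ is the kernel of an $m\times n$ standard Gaussian matrix, where $m/n\to\delta$ and $\psi(\rho)<\delta<1$.

(c) Either $d=l_0+s^*$ or $d=l_0+Ps^*$. Here $l_0\in\mathcal V$, $\|l_0\|\le C\sqrt n$, and $(\mathcal V,l_0)$ is independent of $s^*$.

The first form of $d$ models a corrupted background. The second, with $l_0=0$, is compressive sensing. We write "w.h.p." for "with probability tending to one as $n\to\infty$". Constants may also depend on $\delta,\rho,h$.

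### 3.1. The Order of Convergence

**Lemma 4.** *Under Assumption 3, for every sufficiently large $M$, Assumption 2 holds with probability at least $1-2\|h\|_\infty/M-o(1)$.*

*Proof.* Condition (c) follows from the law of large numbers. Daniels' theorem [25] states that an empirical distribution function exceeds $a>1$ times its continuous population distribution function somewhere with probability $1/a$. Applied to the moduli of the nonzero entries, it shows that (b) fails with probability at most $2\|h\|_\infty/M$.

For (a), we use the Gaussian width argument of [24]. Condition on $s^*$, and let $\Omega=\{x:\|x\|=1,\ \varphi(x)\le\sqrt n/M\}$. Let $t$ attain the minimum defining $\psi$, and let $\mathbf G$ be a standard Gaussian vector. For $x\in\Omega$,

$$\langle\mathbf G,x\rangle\le\operatorname{dist}(\mathbf G,t\mathcal C)+t\sqrt n/M .$$

Since $|S|/n\to\rho$, we have $\mathbb E\operatorname{dist}(\mathbf G,t\mathcal C)^2=(\psi(\rho)+o(1))n$. For an $m\times n$ standard Gaussian matrix $A$, Gordon's inequality [23] states that

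$$\mathbb E\min_{x\in\Omega}\|Ax\|\ge\frac m{\sqrt{m+1}}-\mathbb E\max_{x\in\Omega}\langle\mathbf G,x\rangle .$$

The right side is at least $c\sqrt n$ for large $M$ and $n$. The minimum is 1-Lipschitz in $A$, so Gaussian concentration gives $\Omega\cap\mathcal V=\varnothing$ w.h.p. □

Thus $\sup_kk^3\|s^k-s^*\|^2/n$ is bounded in probability.

For the converse we use the *run truncated at $\tau$*, in which the entries of $s^*$ in $J=J(\tau)$ are replaced by zero. By (5), its subgradients $\tilde y^k$ satisfy

$$\|y^k-\tilde y^k\|\le Ck\|s_J^*\|.\tag{16}$$

Let $Z=S^c\cup J$, and let $\mathcal F$ be the σ-field generated by $\mathcal V,l_0,Z$, and $s^*_{Z^c}$. The truncated run is $\mathcal F$-measurable. Given $\mathcal F$, the entries $s_i^*$ with $i\in Z$ are independent and have their original law conditioned on $[-\tau,\tau]$.

**Theorem 2** (lower bound). *Under Assumptions 1 and 3, if $1\le k=o(n)$, then w.h.p.*

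$$\#\{i\in S:\sigma_iy_i^k\le\tfrac12\}\ge\frac{cn}k,\qquad\|s^k-s^*\|^2\ge\frac{cn}{k^3}.$$

*The same holds for Algorithm 1 on (1) with any deterministic closed proper convex $\theta$, if Assumption 3(a) holds and $d=l_0+s^*$ with $l_0$ independent of $s^*$.*

*Proof.* Truncate at $\tau=c_0/k$. Choose $c_0$ so small that $h(0)/2\le h\le2h(0)$ on $[-c_0,c_0]$ and that (16) gives $\|y^k-\tilde y^k\|^2\le|J|/48$. W.h.p., $|J|\ge cn/k$.

The signs on $J$ are fair and independent of $\tilde y^k$. Hence w.h.p. at least $|J|/3$ indices in $J$ have $\sigma_i\tilde y_i^k\le0$. At most $|J|/12$ indices have $|y_i^k-\tilde y_i^k|>1/2$. So at least $|J|/4$ indices in $J$ have $\sigma_iy_i^k\le1/2$.

W.h.p., at most $|J|/8$ indices in $J$ have $|s_i^*|\le\tau/40$. By (9), $\|e^k\|^2\ge(|J|/8)(\tau/40)^2$. Only (5), (9), and independence were used, so the last assertion follows as well. □

### 3.2. Decoupling of the Late Iterations

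Assumption 3 is in force from now on. We fix a large $M$ and make all estimates on the event that Assumption 2 holds, without conditioning on that event. By Lemma 4, letting $M\to\infty$ at the end removes this restriction.

**Lemma 5.**

*(i) For every $\varepsilon>0$ there is $\eta>0$ such that the following holds w.h.p. For every set $I$ with $|I|\le\eta n$ and every $x$ supported on $S\cup I$, with $\varrho=\|(Px)_{S\setminus I}\|$,*

$$\|(Px)_I-\gamma x_I\|\le\varepsilon\|x\|+C\varrho,\qquad\big|\chi\|Px\|^2-\gamma\|x\|^2\big|\le\varepsilon\|x\|^2+C\varrho\|x\|.\tag{17}$$

*Here $C$ is independent of $\varepsilon$.*

*(ii) For every $a>0$ there is $\varepsilon>0$ such that, w.h.p., every unit vector $x$ and every $B\subset S^c$ with $|B|\ge an$ satisfy*

$$\|x_{S^c}\|_1+\|(Px)_{S\cup B}\|_1>\varepsilon\sqrt n .$$

*Proof.* (i) Condition on $S$. For fixed $I$, put $S'=S\cup I$ and let $H$ be the inverse of the principal submatrix $P_{S'S'}$. By rotational invariance, $P_{S'S'}$ has the law of

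$$(X+Y)^{-1/2}X(X+Y)^{-1/2},$$

where $X,Y$ are independent standard Wishart matrices of order $|S'|$ with $m$ and $n-m$ degrees of freedom. Since $\rho<\delta$, the standard bounds on extreme Gaussian singular values [26] give $\|H\|\le C$ with probability $1-e^{-cn}$. There are at most $e^{n\eta\log(e/\eta)}$ sets $I$. For small $\eta$, the bound therefore holds for all of them w.h.p.

For $I=\varnothing$, the eigenvalues of $H$ are distributed as those of $\mathrm{Id}+X^{-1}Y$. By the Marchenko–Pastur law, the normalized traces of $nX^{-1}$ and $n^2X^{-2}$ tend to $1/(\delta-\rho)$ and $\delta/(\delta-\rho)^3$. Given $X$, with $n'=n-m$,

$$\mathbb E\operatorname{tr}(X^{-1}Y)=n'\operatorname{tr}X^{-1},\qquad\mathbb E\operatorname{tr}\big[(X^{-1}Y)^2\big]=n'(n'+1)\operatorname{tr}X^{-2}+n'(\operatorname{tr}X^{-1})^2.$$

The normalized traces concentrate, by the Gaussian Poincaré inequality. Hence those of $H$ and $H^2$ tend in probability to

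$$\mu_1=\frac{1-\rho}{\delta-\rho}=\frac1\gamma,\qquad\mu_2=\mu_1^2+\frac{\rho(1-\delta)(1-\rho)}{(\delta-\rho)^3}=\frac\chi{\gamma^2}.$$

By eigenvalue interlacing, adding $I$ changes these normalized traces by $O(\eta)$.

For fixed $I$, the law of $H$ is orthogonally invariant. Condition on its spectrum, with $\|H\|\le C$, and fix a unit vector $f$. Concentration on the sphere shows that $\langle f,H^jf\rangle$, $j=1,2$, is within $\varepsilon'$ of the normalized trace, except with probability $2e^{-c\varepsilon'^2n}$. Take a union bound over $I$ and over a $1/4$-net, of size at most $9^{\eta n}$, of the unit sphere of $\mathbb R^I$. For small $\eta$, w.h.p.,

$$\|(H^j)_{II}-\mu_j\mathrm{Id}\|\le C\varepsilon'\qquad(j=1,2;\ |I|\le\eta n).\tag{18}$$

Now write $x=H(f+f')$, where $f=(Px)_I$ and $\|f'\|=\varrho$. By (18), $x_I=\mu_1f+O(\varepsilon'\|x\|+\varrho)$. Up to errors $O(\varepsilon'\|x\|^2+\varrho\|x\|)$, the quantity $\|Px\|^2=\langle f+f',H(f+f')\rangle$ equals $\mu_1\|f\|^2$, and $\|x\|^2$ equals $\mu_2\|f\|^2$. Since $\chi\mu_1=\gamma\mu_2$, this proves (17).

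(ii) Fix $I$ and a unit vector $f$ supported on $I$. Conjugating $P$ by an orthogonal map of the coordinates outside $S'$ preserves both $H$ and the law of $P$. Hence $(PHf)_{(S')^c}$ has a uniformly distributed direction. Its squared norm is $\langle f,Hf\rangle-1$. For small $\varepsilon'$, this is at least $(\mu_1-1)/2>0$ on the event (18).

Except with probability $e^{-c(a)n}$, fewer than $an/4$ coordinates of this uniform direction have modulus below $c(a)/\sqrt n$. This follows from its Gaussian representation and a binomial tail bound. Also, $f\mapsto\|(PHf)_{B'}\|_1$ is $C\sqrt n$-Lipschitz for every set $B'$. Take a net with mesh depending on $a$, and then take $\eta$ small. A union bound gives, w.h.p.,

$$\|(PHf)_{B'}\|_1\ge c'(a)\sqrt n\,\|f\|\tag{19}$$

for all $|I|\le\eta n$, all $f$ supported on $I$, and all $B'\subset(S\cup I)^c$ with $|B'|\ge an/2$.

Suppose that $x,B$ violate (ii). Let $I$ consist of the indices at which $x_{S^c}$ or $(Px)_S$ exceeds $\sqrt{\varepsilon/n}$ in modulus. Then $|I|\le\sqrt\varepsilon\,n$, and the remaining entries of these two vectors have norm at most $\varepsilon^{3/4}$. For $f=(Px_{S\cup I})_I$, we get $\|x-Hf\|\le C\varepsilon^{3/4}$, and so $\|f\|\ge c$. For small $\varepsilon$, (19) with $B'=B\setminus I$ contradicts $\|(Px)_B\|_1\le\varepsilon\sqrt n$. □

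The dual solution is not unique, and the algorithm could select one with many saturated coordinates outside $S$. The next lemma rules this out by comparing many time scales.

**Lemma 6.** *For every $a>0$ there is $\eta>0$ such that, w.h.p., fewer than $an$ indices $i\notin S$ satisfy $|y_i^\infty|\ge1-\eta$.*

*Proof.* Fix a large integer $L$; the constants below do not depend on it. Let $B=\{i\notin S:|y_i^\infty|\ge1-2^{-L}\}$. For $L<j\le2L$ and $K=2^j$, put

$$v_j=\sqrt{K/n}\,(y^\infty-y^K),\qquad x_j=\sqrt{K/n}\sum_{k>K}e^k.$$

By (8) and Theorems 1 and 2, w.h.p.,

$$\begin{gathered}\|v_j+\alpha Px_j\|\le C2^{-j},\qquad c\le\|v_j\|,\|x_j\|\le C,\\ \|v_j\|_\infty\le C2^{j/2}/\sqrt n,\qquad\|(v_j)_S\|_1\le C2^{-j/2}\sqrt n .\end{gathered}\tag{20}$$

We first bound $V=\sum_jv_j$. The second line of (20) gives $|\langle(v_j)_S,(v_{j'})_S\rangle|\le C2^{-|j-j'|/2}$. Hence every partial sum of the vectors $(v_j)_S$ has norm at most $C\sqrt L$.

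Outside $S$ we have $e_i^k=s_i^k$ and $(y_i^k-y_i^K)s_i^k\ge0$. For $K\le K'$, Theorem 1 therefore gives

$$\sum_{k>K'}\langle(y^\infty-y^K)_{S^c},e^k\rangle\ge-\sum_{k>K'}\|y^\infty-y^k\|\,\|e^k\|\ge-\frac{Cn}{K'}.$$

Combine this with (20), which also gives $\|Qv_j\|\le C2^{-j}$. For $j\le j'$,

$$\langle v_j,v_{j'}\rangle\le-\alpha\langle(v_j)_S,x_{j'}\rangle+C2^{(j-j')/2}+C2^{-L}.$$

Summing first over $j\le j'$ and then over $j'$ yields

$$\|V\|^2\le2\sum_{j\le j'}\langle v_j,v_{j'}\rangle\le CL^{3/2}.\tag{21}$$

Next, coordinatewise monotonicity and Lemma 2 give

$$\frac{\|e^k_{S^c}\|_1}{M+1}\le\langle y^k-y^\circ,e^k\rangle\le\langle y^\infty-y^\circ,Pe^k\rangle+\frac{Cn}{k^2}.$$

Summing over $k>2^j$ and using (20), we get

$$c\|(x_j)_{S^c}\|_1\le-\langle y^\infty-y^\circ,v_j\rangle+C2^{-j/2}\sqrt n .\tag{22}$$

For $i\in B$, we have $\operatorname{sign}(y_i^\infty)(y_i^\infty-y_i^K)\ge-2^{-L}$. Hence

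$$\|(v_j)_B\|_1\le\langle\operatorname{sign}(y^\infty)_B,v_j\rangle+2^{1-L+j/2}\sqrt n .\tag{23}$$

Sum (22) and (23) over $j$. By (21), both sums are at most $CL^{3/4}\sqrt n$. In view of (20), some $j$ therefore satisfies

$$\|(x_j)_{S^c}\|_1+\|(Px_j)_{S\cup B}\|_1\le CL^{-1/4}\sqrt n .$$

Since $\|x_j\|\ge c$, Lemma 5(ii) gives $|B|<an$ when $L$ is large enough. □

Now let $N=N_n\to\infty$ with $N\le n$, and fix $0<t_1<t_2$. Constants may depend on $t_1,t_2$. Set

$$\Delta=\frac n{N^3},\qquad\tau=\frac4{\alpha\gamma t_1N},\qquad J=J(\tau).$$

For an integer $K_0$, let $\tilde y=\tilde y^{K_0}$ come from the run truncated at $\tau$. Define

$$T_i=\frac{1-\sigma_i\tilde y_i}{\alpha\gamma|s_i^*|}\quad(i\in J),\qquad U(k)=\sum_{i\in J,\ T_i>k}(s_i^*)^2.$$

The number $T_i$ is the predicted time at which entry $i$ is found.

**Lemma 7.** *There is a deterministic sequence $K_0\to\infty$, with $K_0=o(N)$, for which $\|\tilde y-y^\infty\|=o(\sqrt n)$ and the following holds. Fix $\kappa>0$ and an integer $W\ge1$, and put $D_k=U(k-2\kappa N)-U(k+2\kappa N)$. Uniformly over integers $k\in[(t_1+2\kappa)N,(t_2-2\kappa)N]$,*

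$$|E_k-\alpha^2\gamma U(k)|\le CD_k+o_P(\Delta),\tag{24}$$

$$\big|\|e^k\|^2-\chi U(k)\big|\le C\Big(D_k+\frac\Delta W+\sqrt{W\Delta D_k}\Big)+o_P(\Delta).\tag{25}$$

*The constant $C$ is independent of $\kappa$ and $W$.*

*Proof. Step 1: few coordinates are exceptional.* Let $I$ contain each $i\notin S$ with $s_i^k\ne0$ for some $k\ge\sqrt N$, and each $i\in S$ with $y_i^k\ne\sigma_i$ for some $k\ge\sqrt N$. For $\eta>0$, every $i\in I$ satisfies one of the following conditions:

- $i\notin S$ and $|y_i^\infty|\ge1-\eta$;
- $i\in J(\eta)$;
- $\sum_{k\ge\sqrt N}(|y_i^{k+1}-y_i^k|+|e_i^k|)\ge\eta$.

By (8) and Theorem 1, at most $Cn/(\eta^2\sqrt N)$ indices satisfy the third condition. Lemma 6 and Assumption 2(b) control the other two. Hence $|I|=o_P(n)$, and (17) holds for this $I$ w.h.p. with a deterministic sequence $\varepsilon=\varepsilon_n\to0$.

We may assume $\varepsilon\ge1/N$. Choose $\omega\to\infty$ with $\omega^6\varepsilon\to0$, and set $K_0=\lceil N/\omega\rceil$. Then $K_0\ge\sqrt N$ for large $n$. For $k\ge K_0$, both $g_k$ and $\|e^k\|$ are at most $\bar g=C\omega^{3/2}\sqrt\Delta$.

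Assumption 2(b) gives $\|s_J^*\|^2\le C\Delta$. By (16) and Theorem 1,

$$\|\tilde y-y^\infty\|\le CK_0\sqrt\Delta+C\sqrt{n/K_0}=o(\sqrt n).$$

*Step 2: comparison with independent coordinates.* For $K_0\le k\le t_2N$, the vector $x=\sum_{K_0<j\le k}e^j$ is supported on $S\cup I$ and has norm at most $CN\bar g$. Since $y^k-y^{K_0}$ vanishes on $S\setminus I$, (8) gives $\|(Px)_{S\setminus I}\|\le C\bar g$. By (8) and (17), the vector $z^k=y_I^{K_0}-\alpha\gamma x_I$ satisfies

$$\|y_I^k-z^k\|\le C\varepsilon N\bar g .\tag{26}$$

Define

$$\bar y^k=\operatorname{clip}\big(y^{K_0}+\alpha\gamma(k-K_0)s^*\big),\qquad\bar s^k=s^*-\frac{\bar y^k-\bar y^{k-1}}{\alpha\gamma},$$

the latter for $k>K_0$. Checking each coordinate shows that $\bar y^k\in\partial\|\bar s^k\|_1$. By (9), $\|\bar s^k-s^*\|\le\|e^{K_0}\|\le\bar g$.

The difference $z^k-\bar y_I^k$ starts at zero and has increments $-\alpha\gamma(s^k-\bar s^k)_I$. Monotonicity gives $\langle(y^k-\bar y^k)_I,s^k-\bar s^k\rangle\ge0$. Therefore

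$$\|z^k-\bar y_I^k\|^2-\|z^{k-1}-\bar y_I^{k-1}\|^2\le2\alpha\gamma\|z^k-y_I^k\|\,\|s^k-\bar s^k\|\le C\varepsilon N\bar g^2.$$

Summing and using (26), we obtain $\|(y^k-\bar y^k)_I\|\le C\sqrt\varepsilon N\bar g$.

On $S\setminus I$, both vectors equal $\sigma$. At any index of $S$ where they differ, (9) gives $|s_i^*|\le|e_i^k|+|e_i^{K_0}|$. Hence

$$|\langle y^k-\bar y^k,s^*\rangle|\le C\sqrt\varepsilon N\bar g^2=o(N\Delta).$$

Up to this error, $\Gamma_k$ equals

$$\sum_{i\in S}|s_i^*|\big(1-\sigma_iy_i^{K_0}-\alpha\gamma(k-K_0)|s_i^*|\big)_+ .$$

For $k\ge t_1N$ and large $n$, only indices in $J$ contribute. By (16), replacing $y^{K_0}$ by $\tilde y$ and $k-K_0$ by $k$ changes the sum by at most $CK_0\|s_J^*\|^2=o(N\Delta)$. Thus, uniformly on $[t_1N,t_2N]$,

$$\Gamma_k=\alpha\gamma\int_k^\infty U(t)\,dt+o_P(N\Delta).\tag{27}$$

*Step 3: passage to individual iterates.* Sum (13) with the window length $\lceil N^{1/4}\rceil$. By (14) and the Cauchy–Schwarz inequality, for $K<K'$ in $[t_1N,t_2N]$,

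$$\Big|\sum_{k=K}^{K'-1}E_k-\alpha(\Gamma_K-\Gamma_{K'})\Big|\le CN^{3/4}\Delta .$$

Both $E_k$ and $U$ are nonincreasing. Average over the $\lfloor\kappa N\rfloor$ indices on either side of $k$ and use (27). Whenever $k\pm\kappa N\in[t_1N,t_2N]$, this gives

$$\alpha^2\gamma U(k+\kappa N)-o_P(\Delta)\le E_k\le\alpha^2\gamma U(k-\kappa N)+o_P(\Delta).$$

This proves (24), and also $E_k-E_{k+W}\le CD_k+o_P(\Delta)$.

Now use Lemma 3 with the fixed $W$ of the statement. By (14),

$$\xi_k\le C\big(\sqrt\Delta/W+\sqrt{WD_k}\big)+o_P(\sqrt\Delta).\tag{28}$$

Since $y^{k+W}-y^k$ vanishes on $S\setminus I$, (12) gives $\|(Pe^k)_{S\setminus I}\|\le C\xi_k$. Apply (17) to $x=e^k$, and then (13):

$$\big|\alpha^2\gamma\|e^k\|^2-\chi E_k\big|\le C\sqrt\Delta\,\xi_k+o_P(\Delta).$$

Together with (24) and (28), this proves (25). □

### 3.3. The Exact Laws

Define

$$q_n=\frac1{|S^c|}\sum_{i\notin S}(y_i^\infty)^2\in[0,1],\qquad\mathcal K_n=\frac{2\chi\rho h(0)(1+3q_n)}{3(\alpha\beta\gamma)^3},$$

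$$\mathcal N(\varepsilon)=\min\{K:\|s^k-s^*\|\le\varepsilon\text{ for all }k\ge K\}.$$

**Theorem 3** (exact convergence rate). *Let Assumptions 1 and 3 hold, and let $N\to\infty$ with $N=o(n)$. For both algorithms and all $0<t_1<t_2$,*

$$\max_{t_1N\le k\le t_2N}\Big|\frac{k^3\|s^k-s^*\|^2}n-\mathcal K_n\Big|\to0\quad\text{in probability}.$$

*If $n\varepsilon_n\to\infty$ and $\varepsilon_n=o(\sqrt n)$, then $\mathcal N(\varepsilon_n)/(\mathcal K_nn/\varepsilon_n^2)^{1/3}\to1$ in probability.*

*Proof.* Use Lemma 7 on a slightly larger interval, and condition on $\mathcal F$. For $i\in Z$, the nonzero part of the law of $s_i^*$ has density $(1+o(1))\rho h(0)/(1-\rho)$, uniformly on $[-\tau,\tau]$. Index $i$ contributes to $U(tN)$ when

$$-\frac{1+\tilde y_i}{\alpha\gamma tN}<s_i^*<\frac{1-\tilde y_i}{\alpha\gamma tN},\qquad s_i^*\ne0.\tag{29}$$

Since $(1-y)^3+(1+y)^3=2(1+3y^2)$,

$$\mathbb E[U(tN)\mid\mathcal F]=(1+o(1))\frac{2\rho h(0)}{3(1-\rho)(\alpha\gamma tN)^3}\sum_{i\in Z}(1+3\tilde y_i^2).$$

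The last sum is $n(1-\rho)(1+3q_n)+o_P(n)$, because $|J|=o(n)$ and $\|\tilde y-y^\infty\|=o(\sqrt n)$. The conditional variance of $U(tN)$ is $O(n/N^5)=o(\Delta^2)$. Hence

$$\frac{\chi U(tN)}{\mathcal K_n\Delta}\to t^{-3}\quad\text{in probability}.$$

By monotonicity, this convergence is uniform in $t$ on the interval. In particular, $D_k\le C\kappa\Delta+o_P(\Delta)$. In (25), let $n\to\infty$, then $\kappa\to0$, and then $W\to\infty$. This proves the first assertion for $\beta=1$. The normalization multiplies $e^k$ by $\beta$ and divides $h(0)$ by $\beta$, which accounts for the factor $\beta^{-3}$.

For the second assertion, take $N=\lceil(n/\varepsilon_n^2)^{1/3}\rceil$. Theorem 1 gives $\|e^k\|\le\varepsilon_n$ for all $k\ge t_2N$ if $t_2$ is large. Since $\mathcal K_n$ is bounded above and away from zero, the first assertion with small $t_1$ locates the last crossing of the level $\varepsilon_n$. □

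**Theorem 4** (limit law of the halting time). *Let Assumptions 1 and 3 hold. Suppose that $\varepsilon_n=o(1/n)$ and $\log(1/\varepsilon_n)=o(n)$. For both algorithms and every $t>0$,*

$$\mathbb P\big(\mathcal N(\varepsilon_n)\le tn\big)\to e^{-t_*/t},\qquad t_*=\frac{2\rho(1-\rho)h(0)}{\alpha\beta(\delta-\rho)}.$$

*Proof.* Use Lemma 7 with $N=n$ and $t_1<t<t_2$, so that $\Delta=n^{-2}$. The interval in (29) has length $2/(\alpha\gamma tn)$, whatever the value of $\tilde y_i$. Given $\mathcal F$, the events (29) are therefore independent, each with probability $(1+o(1))t_*/((1-\rho)tn)$. Also $|Z|/n\to1-\rho$ in probability. Thus, for $k=\lfloor tn\rfloor$,

$$\mathbb P(U(k)=0)\to e^{-t_*/t},\qquad\mathbb P(D_k\ne0)\le C\kappa+o(1).$$

Since $\kappa$ and $W$ are arbitrary, (24) and (25) give

$$E_k=\alpha^2\gamma U(k)+o_P(n^{-2}),\qquad\|e^k\|^2=\chi U(k)+o_P(n^{-2}).$$

Assumption 2(b) implies $\min_{i\in S}|s_i^*|\ge1/(Mn)$. Outside an event of vanishing probability, there are two cases.

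If $U(k)>0$, then $U(k)\ge(Mn)^{-2}$. Hence $\|e^k\|>\varepsilon_n$ and $\mathcal N(\varepsilon_n)>k$.

If $U(k)=0$, then $g_k=o(1/n)$. The last part of Theorem 1 gives $\mathcal N(\varepsilon_n)\le k+C\log(1/\varepsilon_n)=k+o(n)$.

Letting $M\to\infty$, we conclude that for every $t'>t$,

$$\limsup_n\mathbb P(\mathcal N(\varepsilon_n)\le tn)\le e^{-t_*/t}\le\liminf_n\mathbb P(\mathcal N(\varepsilon_n)\le t'n).$$

Continuity of the limit in $t$ completes the proof. □

**Example 2.** Let $\delta=1/2$, $\rho=1/10$, and let $h$ be the standard normal density. Then $\psi(\rho)<0.34$, $\gamma=4/9$, $\chi=41/36$, and $t_*\approx0.18/(\alpha\beta)$. For ADMM with $\beta=1$, the median iteration count is asymptotic to $t_*n/\log2\approx0.26n$. This is the same for the accuracies $n^{-2}$ and $e^{-\sqrt n}$.

**Remark 1.** For problem (2), Theorem 4 gives an asymptotic answer to the parameter question of [1]. The limiting halting time depends on the parameters only through $\alpha\beta$. The proximal parameter matters only through the admissible range of $\alpha$, which is already maximal at $\nu=1$. Parallel and sequential splitting have the same limit law when their values of $\alpha\beta$ agree.

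**Remark 2.** In the range of Theorem 3, (12) and (28) show that the change in $(l^k,s^k)$ over one iteration is $o_P(\|e^k\|)$. A stopping test based only on that change, such as the one in the simulation of [1], therefore underestimates the error on (2) by an unbounded factor.

## 4. Conclusion

Under Assumptions 1 and 3, PSALM and ADMM follow the same two laws on random ℓ₁ minimization problems. The mean squared error decays as $\mathcal K_nk^{-3}$ for $1\ll k\ll n$, and the high-accuracy iteration count divided by $n$ has a Fréchet limit with infinite mean. For fixed $\rho$, both $\mathcal K_n$ and $t_*$ remain bounded as $\delta$ approaches the recovery threshold.

Three questions remain open. We have not shown that $q_n$ converges, although it can be read from a run, since $\|\lambda^k\|^2/n=\rho+(1-\rho)q_n+o_P(1)$ when $k\to\infty$. We have not treated the threshold itself. Finally, an upper bound matching Theorem 2 for the nuclear norm model would need a substitute for Assumption 2(a).
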